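# ATTAINABLE RATES FOR THE LAWS OF EMPIRICAL MEASURES OF EXCHANGEABLE SEQUENCES IN [0,1]

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_n)$ be an exchangeable sequence in $[0,1]$, with empirical measure $\mu_n$, predictive measure $a_n$ and directing measure $\mu$. Write $\rho_n$ for the distance between the laws of $\mu_n$ and $\mu$, and $\rho_n^*$ for that between the laws of $\mu_n$ and $a_n$. The bounded Lipschitz metric is used both for measures and for their laws. It is shown that, if $\rho_n$ or $\rho_n^*$ is $O(1/n)$, then $\mu$ is a.s. concentrated on a set of $\sigma$-finite Hausdorff measure for the gauge $t\log(1/t)$. The power of the logarithm cannot be raised. Two exact criteria are also obtained. For $u_n>0$ nondecreasing, the rate $u_n/n$ is attained by some prior on Lebesgue densities if and only if $\sum_n \log n/(n\,u_n^2)<\infty$. The rate $1/n$ is attained by some prior on densities with respect to a symmetric Cantor measure if and only if $\sum_k (L_k^2/k)^{1/3}<\infty$, where $L_k$ is the length left after $k$ steps of the Cantor construction.

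*2020 Mathematics Subject Classification.* 60G09, 60B10, 60G57, 62F15, 28A78.

*Key words and phrases.* Empirical measure – Exchangeability – Hausdorff measure – Pólya tree – Predictive measure – Rate of convergence.

## 1. Introduction

Throughout, $X=(X_n:n\ge1)$ is an exchangeable sequence of $[0,1]$-valued random variables on $(\Omega,\mathcal A,P)$, and $\mathcal G_n=\sigma(X_1,\ldots,X_n)$. The *empirical* and *predictive* measures are
$$\mu_n=\frac1n\sum_{i=1}^n\delta_{X_i}\quad\text{and}\quad a_n(\cdot)=P(X_{n+1}\in\cdot\mid\mathcal G_n).$$
Both converge weakly a.s. to a random probability measure $\mu$, whose law $\mathcal L(\mu)$ is the *prior*. Given $\mu$, the $X_n$ are i.i.d. with distribution $\mu$. Moreover, $a_n=E(\mu\mid\mathcal G_n)$.

Let $\mathcal P$ be the set of Borel probability measures on $[0,1]$, and $F_\nu$ the distribution function of $\nu\in\mathcal P$. The bounded Lipschitz metric on $\mathcal P$ is the Wasserstein distance
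$$d(\nu,\nu')=\int_0^1|F_\nu(x)-F_{\nu'}(x)|\,dx.$$
With $\rho$ the bounded Lipschitz metric for laws on $(\mathcal P,d)$, we study
$$\rho_n=\rho\big[\mathcal L(\mu_n),\mathcal L(\mu)\big]\quad\text{and}\quad\rho_n^*=\rho\big[\mathcal L(\mu_n),\mathcal L(a_n)\big].$$

If the $X_n$ take finitely many values, these distances are often much smaller than the sampling error $n^{-1/2}$. The rate $1/n$ for $\rho_n$ is proved in [7] and [9] for Pólya urns, and in [13] for indicators with a smooth prior. See [6] for the Kolmogorov distance. Berti, Pratelli and Rigo [3] treat any finite state space. They obtain $a/n\le\rho_n\le b/n$ when the stick-breaking ratios of $\mu$ are independent with densities of bounded variation, and $\rho_n^*=O(1/n)$ when the prior has a Lipschitz density. (On a fixed finite set, their Euclidean distance is equivalent to $d$.)

Finite spaces are presented in [3] as a first step, and this paper asks how far the rate $1/n$ extends beyond them. On $[0,1]$, the general bounds known to us are $\rho_n=O(n^{-1/2})$, see [1] and [5], and the lower bound $a/n$, whose proof carries over. The order $1/n$ does occur: a Dirichlet prior of total mass $\theta$ gives $d(\mu_n,a_n)\le\theta/(n+\theta)$. In that case, however, $\mu$ is discrete. One would like to know whether a well chosen prior on densities, the setting of [2], can do as well.

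The answer is negative. More precisely, the following results are proved.

- Whatever the prior, if $\rho_n$ or $\rho_n^*$ is $O(1/n)$ along a subsequence, then $\mu$ is a.s. concentrated on a set of $\sigma$-finite Hausdorff measure for the gauge $t\log(1/t)$. In particular, $\mu$ is a.s. singular. The statement fails if the gauge is multiplied by $(\log\log(1/t))^\kappa$ with $\kappa>3/2$. We do not settle $0<\kappa\le3/2$. (Theorem 6 and Example 7.)

- Let $u_n>0$ be nondecreasing. Some prior on Lebesgue densities gives $\rho_n=O(u_n/n)$ if and only if
$$\sum_n\frac{\log n}{n\,u_n^2}<\infty.$$
Thus $n^{-1}\log n\,(\log\log n)^\kappa$ is attainable exactly for $\kappa>1/2$. (Theorem 8.)

- Let $\lambda$ be the natural measure on a symmetric Cantor set whose $k$-th generation has total length $L_k$. Some prior with $\mu\ll\lambda$ a.s. gives $\rho_n=O(1/n)$ if and only if
$$\sum_k\big(L_k^2/k\big)^{1/3}<\infty.$$
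(Theorem 9.)

Both criteria hold for $\rho_n^*$ too. In each of them, the series is already necessary if $\mu$ has a nonzero absolutely continuous part with positive probability. No independence or smoothness of the prior is required.

## 2. Notation and basic assumptions

Since $d\le1$, for random probability measures $\nu$ and $\beta$ on the same probability space,
$$\rho\big[\mathcal L(\nu),\mathcal L(\beta)\big]=\sup_\phi\big\{E\phi(\nu)-E\phi(\beta)\big\}\le E\,d(\nu,\beta),$$
where $\phi$ ranges over the 1-Lipschitz functions on $(\mathcal P,d)$. We write $\nu(g)=\int g\,d\nu$, and $|B|$ for the Lebesgue measure of $B$.

The unit interval and the Cantor sets are handled together. Fix positive numbers $1=L_0\ge L_1\ge\cdots$ and put $\ell_k=2^{-k}L_k$. Let $\mathcal D_0=\{[0,1]\}$. If $I\in\mathcal D_k$ has endpoints $a<b$, define
$$I1=I\cap[b-\ell_{k+1},b]\quad\text{and}\quad I0=[a,a+\ell_{k+1}]\setminus I1.$$
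These intervals form $\mathcal D_{k+1}$. Thus $\mathcal D_k$ consists of $2^k$ disjoint intervals of length $\ell_k$, said to be of *level* $k$. Set
$$\tau(x)=\sup\{k:x\text{ belongs to some }I\in\mathcal D_k\}\quad\text{and}\quad S=\{\tau=\infty\},$$
so that $|\{\tau\ge k\}|=L_k$. Let $\lambda$ be the probability measure on $S$ giving mass $2^{-k}$ to each interval of level $k$.

From now on, *the $X_n$ take values in $S$*. If $L_k=1$ for all $k$, then $S=[0,1]$ and $\lambda$ is Lebesgue measure.

A sequence $0<r_0\le r_1\le\cdots$ is *admissible* if $\sum_k k/r_k^2<\infty$. By monotonicity, this amounts to
$$\sum_i 4^i/r_{2^i}^2<\infty,\tag{1}$$
and it implies $r_k/k\to\infty$. The rate associated with $r$ is
$$\varepsilon_n(r)=\frac1n\int_0^1 r_{\tau(x)\wedge k_n}\,dx,\qquad k_n=\lfloor\log_2n\rfloor.$$
For $S=[0,1]$, this is just $r_{k_n}/n$.

The symbol $\mathbb E$ denotes integration with respect to $P\times\lambda$. Given random variables $Z_I$ indexed by intervals, $Z_k$ is the function equal to $Z_I(\omega)$ at $(\omega,x)$ whenever $x\in I\in\mathcal D_k$. Hence $\mathbb E Z_k=2^{-k}\sum_{I\in\mathcal D_k}EZ_I$. This convention applies in particular to
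$$f_I=2^k\mu(I),\qquad I\in\mathcal D_k.$$
For each $\omega$, $(f_k)$ is a nonnegative martingale under $\lambda$ with $f_0=1$. Its limit is the density of the part of $\mu$ that is absolutely continuous with respect to $\lambda$.

## 3. $\mu_n$ versus $\mu$ and $a_n$: upper bounds

Let $BB(N,\alpha)$ be the law of the number of white balls in $N$ draws from a Pólya urn which starts with $\alpha$ white and $\alpha$ black balls. If $T\sim BB(N,\alpha)$, then
$$ET=\frac N2\quad\text{and}\quad E(2T-N)^2=\frac{N(2\alpha+N)}{2\alpha+1}.\tag{2}$$
For fixed $\alpha$, Janson [9] couples $T$ with $N$ times a beta variable so that the error is bounded. Here, the dependence on $\alpha$ matters.

**Lemma 1.** *For all integers $\alpha\ge1$ and $N\ge0$, there are random variables $Y\sim\mathrm{Beta}(\alpha,\alpha)$ and $T\sim BB(N,\alpha)$ such that $E(T-NY)^2\le3\alpha$.*

*Proof.* Assume $N>0$. Take $Z$ uniform on $\{z\in[0,\infty)^{2\alpha}:\sum_i z_i=N\}$ and define
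$$Y=\frac1N\sum_{i\le\alpha}Z_i,\qquad T'=\sum_{i\le\alpha}\lfloor Z_i\rfloor,\qquad N'=\sum_{i\le2\alpha}\lfloor Z_i\rfloor.$$
Then $Y\sim\mathrm{Beta}(\alpha,\alpha)$. Two integer vectors with the same sum correspond to pieces of the simplex which are translates of each other. Given $N'$, therefore, $(\lfloor Z_i\rfloor)$ is uniform on the nonnegative integer vectors with sum $N'$. This is the law of the counts after $N'$ draws from a Pólya urn with one ball of each of $2\alpha$ colors. Hence $T'\sim BB(N',\alpha)$ given $N'$.

Continue the urn for $N-N'\le2\alpha$ more draws, and let $T$ be the final count. Given $N'$, one has $T\sim BB(N,\alpha)$ and $T-T'\sim BB(N-N',\alpha)$. With braces denoting fractional parts,
$$2(T-NY)=\big[2(T-T')-(N-N')\big]-\sum_{i\le\alpha}\big(\{Z_i\}-\{Z_{\alpha+i}\}\big).$$
By (2), the square bracket has second moment at most $4\alpha$. The summands are bounded by 1, and they are orthogonal, as one sees by swapping $Z_i$ and $Z_{\alpha+i}$. Thus $2\|T-NY\|_2\le3\sqrt\alpha$. □

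Say that $\mu$ is a *Pólya tree* with parameters $(\alpha_k)$ if the ratios $\mu(I0)/\mu(I)$ are independent, with law $\mathrm{Beta}(\alpha_k,\alpha_k)$ for $I\in\mathcal D_k$. Put $N_I=n\mu_n(I)$. Two standard facts are needed; see [12]. First, given the counts of level $k$, the $N_{I0}$ with $I\in\mathcal D_k$ are independent with laws $BB(N_I,\alpha_k)$. Second,
$$\frac{a_n(I0)}{a_n(I)}=\frac{\alpha_k+N_{I0}}{2\alpha_k+N_I}.\tag{3}$$

**Theorem 2.** *For each admissible $r$, there are a Pólya tree prior and a constant $C$ such that $\mu\ll\lambda$ a.s. and*
$$\rho_n\le C\,\varepsilon_n(r),\qquad\rho_n^*\le E\,d(\mu_n,a_n)\le C\,\varepsilon_n(r)\qquad\text{for all }n\ge1.$$

*Proof.* Let $\alpha_k=\lceil\min_{j\ge k}r_j^2/(j+1)\rceil$. This sequence is nondecreasing and
$$\sum_{k\le j}\alpha_k\le r_j^2+j+1.\tag{4}$$
For $2^i\le k<2^{i+1}$, one has $1/\alpha_k\le\sum_{l\ge i}2^{l+1}/r_{2^l}^2$. So (1) yields $\sum_k1/\alpha_k<\infty$. It follows that $\mathbb Ef_k^2=\prod_{j<k}\big(1+\frac1{2\alpha_j+1}\big)$ is bounded, whence $\mu\ll\lambda$ a.s. This is Kraft's argument [11].

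Fix $n$. We consider two pairs $(\nu,\beta)$ of random measures, both with $\mathcal L(\nu)=\mathcal L(\mu_n)$. For either pair, write
$$N_I=n\nu(I),\qquad Y_I=\beta(I0)/\beta(I),\qquad\xi_I=N_{I0}-N_IY_I.$$
Each pair comes with a filtration $(\mathcal F_k)$ such that, for $I\in\mathcal D_k$, the variable $\xi_I$ is $\mathcal F_{k+1}$-measurable and
$$E(\xi_I\mid\mathcal F_k)=0,\qquad E\xi_I^2\le3\alpha_k,\qquad E(Y_I-\tfrac12)^2\le\frac1{8\alpha_k}.\tag{5}$$

The first pair is $(\mu_n,a_n)$, with $\mathcal F_k$ generated by the counts of level $k$. By (3),
$$\xi_I=\frac{\alpha_k(2N_{I0}-N_I)}{2\alpha_k+N_I}=2\alpha_k(Y_I-\tfrac12).$$
By (2), $E\xi_I^2\le\alpha_k/2$, and (5) follows.

The second pair is built level by level, as in the dyadic scheme of [10]. Start from $N_{[0,1]}=n$, and let $\mathcal F_k$ be generated by the first $k$ steps. Given $\mathcal F_k$, draw the pairs $(Y_I,N_{I0})$, $I\in\mathcal D_k$, independently from the coupling of Lemma 1 with parameters $\alpha_k$ and $N_I$. Set $N_{I1}=N_I-N_{I0}$. The $Y_I$ are then independent beta variables, so they define $\beta$ with $\mathcal L(\beta)=\mathcal L(\mu)$. The counts define $\nu$ with $\mathcal L(\nu)=\mathcal L(\mu_n)$. Again (5) holds.

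It remains to bound $E\,d(\nu,\beta)$ using (5). Let $\nu_k=n^{-1}\sum_{I\in\mathcal D_k}N_I\,\beta(\cdot\mid I)$. Then $\nu_0=\beta$ and $d(\nu,\nu_{k_n})\le2^{-k_n}\le2/n$. Define
$$\Lambda_I=F_{\beta(\cdot\mid I0)}-F_{\beta(\cdot\mid I1)},\qquad\bar\Lambda_I=F_{\lambda(\cdot\mid I0)}-F_{\lambda(\cdot\mid I1)},\qquad\Delta_I=F_{\beta(\cdot\mid I)}-F_{\lambda(\cdot\mid I)}.$$
These functions are bounded by 1, vanish outside $I$, and satisfy
$$n(F_{\nu_{k+1}}-F_{\nu_k})=\sum_{I\in\mathcal D_k}\xi_I\Lambda_I,\qquad\Lambda_I=\bar\Lambda_I+\Delta_{I0}-\Delta_{I1},$$
$$\Delta_I=(Y_I-\tfrac12)\Lambda_I+\tfrac12(\Delta_{I0}+\Delta_{I1}).$$
At any point $x$, at most one of $\Delta_{I0}$ and $\Delta_{I1}$ is nonzero. Iterating the last identity gives $\|\Delta_I(x)\|_2\le(2\alpha_k)^{-1/2}$ for $I\in\mathcal D_k$. Consequently, $E|\xi_I(\Lambda_I(x)-\bar\Lambda_I(x))|\le2$.

Fix $x$ and put $j=\tau(x)\wedge k_n$. In the sum for $F_{\nu_{k_n}}(x)-F_\beta(x)$, only levels $k\le j$ contribute, with one interval each. The variables $\xi_I\bar\Lambda_I(x)$ are orthogonal, since $\bar\Lambda_I$ is not random. By (4) and $r_j/j\to\infty$,
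$$n\,E|F_{\nu_{k_n}}(x)-F_\beta(x)|\le\Big(3\sum_{k\le j}\alpha_k\Big)^{1/2}+2(j+1)\le C\,r_j.$$
To finish, integrate over $x$ and note that $\varepsilon_n(r)\ge r_0/n$. □

## 4. $\mu_n$ versus $\mu$ and $a_n$: lower bounds

In this section the prior is arbitrary. The lower bounds of [3] and [13] come from one quadratic test function. In the same way, the convex function $\phi(\nu)=\frac12(\int x\,\nu(dx))^2$ gives
$$\rho_n\wedge\rho_n^*\ge\frac{E\{\mathrm{Var}(X_1\mid\mu)\}}{2n}.\tag{6}$$
To improve on (6), we add up such functions over about $\log n$ levels. Where $\mu$ is nearly proportional to $\lambda$, the relevant linear functionals of $\mu$ are small. A quadratic in them can then have large curvature and small slope.

The deviation from proportionality on $I\in\mathcal D_k$ is measured by
$$b_I=\sum_{j\ge k}2^{k-j}\,\big\langle|f_{j+1}-f_j|\big\rangle_I,\qquad\text{where }\langle g\rangle_I=2^k\int_Ig\,d\lambda.$$
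The next lemma is a variant of the square function estimates for nonnegative martingales; see [4].

**Lemma 3.** *There is an absolute constant $C_0\ge1$ such that, for every $A\ge1$,*
$$\sum_k\mathbb E\big[b_k^2\,1_{\{f_k\le A\}}\big]\le C_0A.$$

*Proof.* Fix $\omega$ and put $g_j=(f_{j+1}-f_j)^2(A+f_j)^{-3/2}$. For $0\le h\le a$,
$$\tfrac12\big(\sqrt{a+h}+\sqrt{a-h}\big)\le\sqrt a-\frac{h^2}{8a^{3/2}}.$$
Apply this with $a=A+f_j$ and $h=|f_{j+1}-f_j|$, integrate, and sum over $j$. One obtains
$$\sum_j\lambda(g_j)\le8\big(\sqrt{A+1}-\sqrt A\big)\le4A^{-1/2}.$$
Suppose $I\in\mathcal D_k$, $f_I\le A$ and $j\ge k$. On $I$, the function $A+f_j$ is at most $2^{j-k+1}A$ and has mean at most $2A$. By the Cauchy–Schwarz inequality,
$$\big\langle|f_{j+1}-f_j|\big\rangle_I^2\le(2A)^{3/2}\,2^{(j-k)/2}\,\langle g_j\rangle_I.$$
Hence $b_I^2\le2(2A)^{3/2}\sum_{j\ge k}2^{(k-j)/2}\langle g_j\rangle_I$. Multiply by $2^{-k}$ and sum over such $I$ and over $k$. □

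For $m\in\{0,1,\ldots,\infty\}$ with $|\{\tau=m\}|>0$, let $w_m$ be the normalized Lebesgue measure on $\{\tau=m\}$. Define $d_m(\nu,\nu')=\int|F_\nu-F_{\nu'}|\,dw_m$, so that
$$d=\sum_m|\{\tau=m\}|\;d_m.\tag{7}$$
If $S=[0,1]$, only $m=\infty$ occurs and $d_\infty=d$.

**Proposition 4.** *For each $p\in(0,1]$, there are $\eta\in(0,1)$, $c>0$ and $n_0$, depending on $p$ only, with the following property. Take $n\ge n_0$, $m$ as above, and $R\in[1,\log_2n]$. Let $\mathcal K$ be a nonempty set of even integers $k$ with $0\le k\le\min\{m-2,\frac1{10}\log_2n\}$. Suppose that, for each $k\in\mathcal K$, there is $s_k\in[1/\eta,\log_2n]$ such that*
$$\mathbb E\big[f_k1_{\{f_k\le R\}}\big]\ge p\quad\text{and}\quad\mathbb E\big[b_k^2\,1_{\{f_k\le R/\eta^2\}}\big]\le\eta^2\min\{1,R/s_k^2\}.\tag{8}$$
*Then there is $\phi:\mathcal P\to\mathbb R$, 1-Lipschitz for $d_m$, such that*
$$E\phi(\mu_n)-\max\{E\phi(\mu),E\phi(a_n)\}\ge\frac c{nR}\left(\frac{\sum_{k\in\mathcal K}s_k^2}{1+\sum_{k\in\mathcal K}s_k^{-2}}\right)^{1/2}.$$

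*Proof.* Write $w=w_m$ and $\mathcal T=\bigcup_{k\in\mathcal K}\mathcal D_k$. The letters $I,J$ denote members of $\mathcal T$, and $k,j$ their levels. Put
$$\sigma^2=\sum_{k\in\mathcal K}s_k^2,\qquad t=\frac\eta\sigma,\qquad\Gamma=\frac{\sigma^2}{nR^2}.$$
Note that $ts_k\le\eta$. All constants $C$ below are absolute. In particular they do not depend on $\eta$, which is chosen at the end.

*Step 1: coordinates.* Let $I_1,\ldots,I_4$ be the intervals of level $k+2$ inside $I$, from left to right. Since $k+2\le m$, the restrictions of $w$ to them are translates of one another and have mass $2^{-k-2}$. The same holds for $\lambda$. Define
$$h_I=1_{I_1}-1_{I_2}-1_{I_3}+1_{I_4},\qquad h_I^*=1_{I_1}-1_{I_4},$$
$$\psi_I(x)=2^{k+2}\int_0^xh_I\,dw,\qquad\psi_I^*(x)=2^{k+2}\int_0^xh_I^*\,dw.$$
The last two functions are continuous, and $|\psi_I|\le\psi_I^*\le1_I$. At corresponding points of $I_1,\ldots,I_4$, the values of $\psi_I$ have the form $a,\,1-a,\,-a,\,a-1$. Therefore $\langle\psi_I\rangle_I=0$ and $\langle\psi_I^2\rangle_I\ge1/4$.

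For $\nu\in\mathcal P$, set
$$y_I(\nu)=\frac{2^k}R\,\nu(\psi_I)=-\frac{4^{k+1}}R\int h_IF_\nu\,dw,\qquad z_I(\nu)=\frac{2^k}R\,\nu(\psi_I^*)=-\frac{4^{k+1}}R\int h_I^*F_\nu\,dw.$$
If $g$ is continuous and vanishes outside $I$, then
$$2^k\mu(g)=f_I\langle g\rangle_I+\sum_{i\ge k}\big\langle(f_{i+1}-f_i)\,g\big\rangle_I.$$
On an interval of level $i$, the function $f_{i+1}-f_i$ has mean zero, while $\psi_I$ and $\psi_I^2$ have oscillations at most $4\cdot2^{k-i}$ and $8\cdot2^{k-i}$. Hence $2^k|\mu(\psi_I)|\le2b_I$ and $2^k\mu(\psi_I^2)\ge f_I/4-4b_I$. Since $|\mu(\psi_I)|\le1$, it follows that
$$|y_I(\mu)|\le\frac{2b_I}R,\qquad0\le z_I(\mu)\le\frac{f_I}R,\qquad v_I:=2^k\,\mathrm{Var}_\mu(\psi_I)\ge\frac{f_I}4-6b_I.\tag{9}$$

*Step 2: the test function.* Fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{(-2,2)}$, and let $H(u)=u^2\chi(u)/2$. As functions of the coordinates $\zeta=(y_I,z_I)_{I\in\mathcal T}$, define
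$$G_I=H(s_ky_I)\chi(z_I),\qquad c_I=ts_kH'(s_ky_I)\chi(z_I),\qquad M_I=\sum_{J\supsetneq I}c_J\,h_J(I),$$
$$\Phi=\sum_I4^{-k}\,G_I\cos M_I.$$
Here $h_J(I)=\pm1$ is the value of $h_J$ on $I$, which is well defined because all levels are even. We also write $\Phi(\nu)$ for $\Phi(\zeta(\nu))$. The cosines keep the gradient bounded. They play the part of the complex Riesz products in Halász's $L^1$ discrepancy bound [8].

Take $\nu,\nu'\in\mathcal P$, and put $\Delta=F_{\nu'}-F_\nu$ and $e_I=\int_I|\Delta|\,dw$. At each level in $\mathcal K$, the $e_I$ add up to $d_m(\nu,\nu')$. Let a dot denote differentiation along the segment from $\nu$ to $\nu'$. Then $|\dot y_I|,|\dot z_I|\le4^{k+1}e_I/R$, and
$$tR\,\dot\Phi=-4\int\Delta\sum_Ic_Ih_I\cos M_I\,dw+tR\sum_I4^{-k}H(s_ky_I)\chi'(z_I)\dot z_I\cos M_I-tR\sum_I4^{-k}G_I\dot M_I\sin M_I.$$

The intervals containing a given $x$ form a chain, along which the increments of $M_I$ are $c_Ih_I(x)$. Comparison with the increments of $\sin M_I$ gives
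$$\Big|\sum_Ic_Ih_I(x)\cos M_I\Big|\le1+\frac12\sum_{I\ni x}c_I^2\le1+Ct^2\sigma^2\le C.$$
So the first term is at most $Cd_m(\nu,\nu')$ in absolute value. The second is at most $Ct\,\mathrm{card}(\mathcal K)\,d_m(\nu,\nu')$. For the third, use $\sum_{I\subsetneq J}4^{-k}\le4^{-j}$ and $|\dot c_J|\le Cts_j^2\,4^je_J/R$ to get the bound
$$CtR\sum_J4^{-j}|\dot c_J|\le Ct^2\sigma^2d_m(\nu,\nu')\le Cd_m(\nu,\nu').$$
Since $\mathrm{card}(\mathcal K)\le\sigma(\sum_ks_k^{-2})^{1/2}$, we conclude that
$$tR\,|\Phi(\nu)-\Phi(\nu')|\le C\Big(1+\sum_{k\in\mathcal K}s_k^{-2}\Big)^{1/2}d_m(\nu,\nu').\tag{10}$$

*Step 3: Taylor expansion.* Let
$$U=\zeta(\mu_n)-\zeta(\mu)\quad\text{and}\quad V=\zeta(\mu)-\zeta(a_n)=E(U\mid\mathcal G_n)-U.$$
Then $E(U\mid\mu)=0$ and $E(V\mid\mathcal G_n)=0$. Denote by $Q$ the Hessian quadratic form of $\Phi$ at $\zeta(\mu)$.

Along any direction of sup norm one, the derivatives of $G_I$ and $M_I$ of order $i=1,2,3$ are bounded by $C(\log n)^{2i}$. Since $\sum_I4^{-k}\le2$, the third derivative of $\Phi$ has norm at most $C(\log n)^6$. Also,
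$$E\|V\|_\infty^3\le8E\|U\|_\infty^3\le C\sum_{k\in\mathcal K}2^{4k}n^{-3/2}\le Cn^{-11/10}.$$
As $\eta\Gamma\ge n^{-1}(\log_2n)^{-2}$, the expected third order errors are at most $\eta\Gamma$ for $n\ge n_0$.

Expand $\Phi(\mu_n)$ around $\zeta(\mu)$. Expand $\Phi(\mu)$ around $\zeta(a_n)$, and there replace the Hessian by $Q$ at the cost of a third order error. Both linear terms have mean zero, so
$$E\Phi(\mu_n)-E\Phi(\mu)\ge\tfrac12EQ(U)-\eta\Gamma,\qquad E\Phi(\mu)-E\Phi(a_n)\ge\tfrac12EQ(V)-\eta\Gamma.\tag{11}$$

*Step 4: moments.* From now on, $y_I,z_I,c_I,M_I$ are evaluated at $\mu$ unless another argument is shown. For $W\in\{U,V\}$, let $W_I^y,W_I^z$ be the two coordinates indexed by $I$, and put
$$D_I(W)=R\sqrt{n2^{-k}}\,\big(|W_I^y|+|W_I^z|\big).$$
We claim that
$$\mathbb E\,D_k(W)^2\le C\quad\text{and}\quad\mathbb E\big[D_k(W)^4\,1_{\{z_k\le2\}}\big]\le CR.\tag{12}$$
Both $\psi_I$ and $\psi_I^*$ are bounded by 1 and have second moment at most $2^{-k}Rz_I$ under $\mu$. The moment formulas for i.i.d. sums, with $2^k\le n$ and $Rz_I\le f_I$, give
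$$E\{D_I(U)^2\mid\mu\}\le Cf_I,\qquad E\{D_I(U)^4\mid\mu\}\le Cf_I(1+Rz_I).$$
Since $\mathbb Ef_k=1$, this proves (12) for $U$, even with $\{z_k\le4\}$ in place of $\{z_k\le2\}$. The first bound for $V$ follows by Jensen's inequality.

For the second, note that $D_I(U),D_I(V)\le3n$. By Hoeffding's inequality, the event $|z_I(\mu_n)-z_I|>1$ has probability at most $2\exp(-2n^{4/5})$, so it contributes at most $C$ to fourth moments. As $z_I(\mu_n)$ is $\mathcal G_n$-measurable,
$$\begin{aligned}E\big[D_I(V)^41_{\{z_I\le2\}}\big]&\le C+E\big[D_I(V)^41_{\{z_I(\mu_n)\le3\}}\big]\\&\le C+16\,E\big[D_I(U)^41_{\{z_I(\mu_n)\le3\}}\big]\le C+16\,E\big[D_I(U)^41_{\{z_I\le4\}}\big].\end{aligned}$$
This completes the proof of (12).

*Step 5: the Hessian.* Let dots now denote derivatives at $\zeta(\mu)$ in the direction $W$. Then
$$Q(W)=\sum_I4^{-k}\Big\{\ddot G_I\cos M_I-2\dot G_I\dot M_I\sin M_I-G_I\big(\dot M_I^2\cos M_I+\ddot M_I\sin M_I\big)\Big\}.$$
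Put $\delta_I=s_k(|W_I^y|+|W_I^z|)1_{\{z_I\le2\}}$. Using $1/s_k\le\eta$ and $ts_k\le\eta$, one finds
$$|\dot G_I|\le C\delta_I,\qquad|\dot c_I|\le C\eta\,\delta_I,\qquad|\ddot c_I|\le C\eta\,\delta_I^2,$$
$$\big|\ddot G_I-s_k^2H''(s_ky_I)\chi(z_I)(W_I^y)^2\big|\le C\eta\,\delta_I^2.$$
Define
$$Q_0(W)=\sum_I4^{-k}s_k^2\,\chi(z_I)(W_I^y)^2\quad\text{and}\quad\theta_I=\big|H''(s_ky_I)\cos M_I-1\big|.$$
The preceding bounds yield
$$|Q(W)-Q_0(W)|\le C\eta\sum_I4^{-k}\Big(\sum_{J\supseteq I}\delta_J\Big)^2+\sum_I4^{-k}\theta_I\delta_I^2.\tag{13}$$
By (12), $\mathbb E\delta_j^2\le C2^js_j^2/(nR^2)$. With $j,k$ running over $\mathcal K$, the first term in (13) therefore has mean at most
$$\frac{C\eta}{nR^2}\sum_k2^{-k}\Big(\sum_{j\le k}2^{j/2}s_j\Big)^2\le\frac{C\eta}{nR^2}\sum_k\sum_{j\le k}2^{(j-k)/2}s_j^2\le C\eta\Gamma.$$

For the second term, Markov's inequality, (8) and (9) give
$$\mathbb E\min\{1,s_k^2y_k^2\}\le\frac{\eta^2}R+\frac{4s_k^2}{R^2}\,\mathbb E\big[b_k^21_{\{f_k\le R/\eta^2\}}\big]\le\frac{5\eta^2}R.$$
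Both $|H'(u)|$ and $|H''(u)-1|$ are at most $C\min\{1,|u|\}$, and the $h_J$ are orthogonal in $L^2(\lambda)$. Hence
$$\mathbb EM_k^2=\sum_{j<k}\mathbb Ec_j^2\le C\eta^2/R\quad\text{and}\quad\mathbb E\theta_k^2\le C\eta^2/R.$$
By (12) and the Cauchy–Schwarz inequality, the second term in (13) has mean
$$\frac1{nR^2}\sum_ks_k^2\,\mathbb E\big[\theta_kD_k(W)^21_{\{z_k\le2\}}\big]\le C\eta\Gamma.$$
Thus $EQ(W)\ge EQ_0(W)-C\eta\Gamma$ for both choices of $W$.

Clearly $Q_0(V)\ge0$. Since $\chi(z_k)=1$ on $\{f_k\le R\}$, conditions (8) and (9) imply
$$EQ_0(U)=\frac1{nR^2}\sum_ks_k^2\,\mathbb E\big[\chi(z_k)v_k\big]\ge\Big(\frac p4-6\eta\Big)\Gamma.$$
Choose $\eta$ to be a sufficiently small absolute multiple of $p$. Then (11) gives
$$E\Phi(\mu_n)-\max\{E\Phi(\mu),E\Phi(a_n)\}\ge p\,\Gamma/16.$$
As $tR\,\Gamma=\eta\sigma/(nR)$, it suffices to let $\phi$ be $tR\,\Phi$ divided by the Lipschitz constant in (10). □

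The first consequence is that every prior which is not a.s. singular is matched, up to a constant, by one of the Pólya trees of Theorem 2.

**Theorem 5.** *Let $X$ be exchangeable and $S$-valued, with $P(\mu\perp\lambda)<1$. Then there is an admissible $r$ such that*
$$\rho_n\wedge\rho_n^*\ge\varepsilon_n(r)\quad\text{for all large }n.$$

*Proof.* Let $f=\lim_kf_k$. By assumption, there is $R\ge1$ such that $2p:=\mathbb E[f1_{\{f<R\}}]>0$. Take $\eta$ from Proposition 4 and define $s_k>0$, for $k\ge1$, by
$$s_k^{-2}=k^{-2}+\eta^{-2}\,\mathbb E\big[b_k^21_{\{f_k\le R/\eta^2\}}\big].$$
Then $s_k\le k$, and $\sum_ks_k^{-2}<\infty$ by Lemma 3. By Fatou's lemma, there is an even $q\ge2$ such that (8) holds and $s_k\ge1/\eta$ for all $k\ge q$. Put
$$\mathcal K_j=\{k\text{ even}:q\le k\le j/10\}\quad\text{and}\quad r_j^2=1+\sum_{k\in\mathcal K_j}s_k^2.$$
The sets $B_i=\mathcal K_{2^i}\setminus\mathcal K_{2^{i-1}}$ are disjoint, and $\mathrm{card}(B_i)\ge2^i/50$ for large $i$. Since $\mathrm{card}(B_i)^2\le r_{2^i}^2\sum_{k\in B_i}s_k^{-2}$, condition (1) holds. So $r$ is admissible.

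Let $n$ be large. For every $m\ge10q$ with $|\{\tau=m\}|>0$, apply Proposition 4 with $\mathcal K=\mathcal K_{m\wedge k_n}$. This yields a function $\phi_m$ for which the lower bound is at least $c'r_{m\wedge k_n}/n$, with $c'>0$ independent of $m$ and $n$. By (7), the function $\sum_m|\{\tau=m\}|\,(\phi_m-\phi_m(\lambda))$ is 1-Lipschitz for $d$. Therefore
$$\rho_n\wedge\rho_n^*\ge\frac{c'}n\int_{\{\tau\ge10q\}}r_{\tau(x)\wedge k_n}\,dx\ge c'L_{10q}\,\varepsilon_n(r),$$
where the last step uses that $r$ is nondecreasing. Finally, replace $r$ by $c'L_{10q}\,r$. □

The second consequence needs no assumption on the prior. Recall that the Hausdorff measure with gauge $g$ is obtained by minimizing $\sum_ig(|B_i|)$ over covers by intervals $B_i$ whose maximal length tends to zero.

**Theorem 6.** *Let $X$ be any exchangeable sequence in $[0,1]$ and let $\gamma\in(0,1]$. Suppose that*
$$\rho_n\wedge\rho_n^*=O\Big(\frac{(\log n)^{1-\gamma}}n\Big)\quad\text{along a subsequence.}$$
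*Then $\mu$ is a.s. concentrated on a (random) set of $\sigma$-finite Hausdorff measure for the gauge $t\,(\log(1/t))^\gamma$.*

*Proof.* Take $L_k=1$ for all $k$. Define
$$Z_i=\Big\{x:\limsup_kf_k(x)/k^\gamma>1/i\Big\}\quad\text{and}\quad Z=\bigcup_{i\ge1}Z_i.$$
For any $q\ge1$, the set $Z_i$ is covered by the maximal dyadic intervals $I$, of level $k\ge q$, with $\mu(I)>k^\gamma2^{-k}/i$. These are disjoint, so $\sum_I|I|(\log(1/|I|))^\gamma\le i$. Hence $Z$ has $\sigma$-finite Hausdorff measure, and it suffices to prove $\mu(Z)=1$ a.s.

Suppose instead that $2p:=E\mu(Z^c)>0$. Take $\eta$ from Proposition 4, fix $0<\epsilon\le\eta^4/(4C_0)$, and put
$$K=\Big\lfloor\frac{\log_2n}{10}\Big\rfloor,\qquad R=\epsilon K^\gamma,\qquad s^2=\frac{\eta^4K}{4C_0}.$$
For large $n$, one has $1\le R\le s^2\le\log_2n$ and $s\ge1/\eta$. For $x\notin Z$, $\max_{k\le K}f_k(x)/K^\gamma\to0$. So, for large $n$,
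$$\mathbb E\big[f_k1_{\{f_k\le R\}}\big]=E\,\mu\{f_k\le R\}\ge p\quad\text{for all }k\le K.$$
By Lemma 3, at most $K/4$ indices $k$ satisfy
$$\mathbb E\big[b_k^21_{\{f_k\le R/\eta^2\}}\big]>\frac{4C_0R}{\eta^2K}=\frac{\eta^2R}{s^2}.$$
Let $\mathcal K$ consist of the remaining even integers in $[0,K]$. Then $K/4\le\mathrm{card}(\mathcal K)\le K$, and (8) holds with $s_k=s$. Proposition 4, with $m=\infty$, gives
$$\rho_n\wedge\rho_n^*\ge\frac{c'K}{nR}=\frac{c'}\epsilon\,\frac{K^{1-\gamma}}n\quad\text{for all large }n,$$
where $c'>0$ depends on $p$ only. As $\epsilon$ is arbitrarily small, this contradicts the assumption. □

The exponent $\gamma$ in the gauge is optimal.

**Example 7.** Fix $\gamma\in(0,1]$ and $\kappa>3/2$. For small $t$, write $g_\kappa(t)=t(\log(1/t))^\gamma(\log\log(1/t))^\kappa$. Choose $a,b$ with $3/2<1+b<a<\kappa$, and let
$$L_k=(k+1)^{-\gamma}(\log(k+e))^{-a},\qquad r_k=(k+1)(\log(k+e))^b.$$
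Then $r$ is admissible and
$$n\,\varepsilon_n(r)=r_0+\sum_{k=1}^{k_n}L_k(r_k-r_{k-1})=O\Big(\sum_{k=1}^{k_n}k^{-\gamma}(\log(k+e))^{b-a}\Big)=O\big((\log n)^{1-\gamma}\big).$$
By Theorem 2, there is a prior with $\mu\ll\lambda$ a.s. for which $\rho_n$ and $\rho_n^*$ are both $O((\log n)^{1-\gamma}/n)$.

An interval $B$ with $\ell_{k+1}\le|B|<\ell_k$ meets at most two members of $\mathcal D_k$. For small $|B|$, therefore, $\lambda(B)\le4|B|/L_{k+1}\le Cg_a(|B|)$. Since $g_a/g_\kappa\to0$, every set of $\sigma$-finite $g_\kappa$-measure is $\lambda$-null. Almost surely, then, $\mu$ gives mass zero to all such sets.

## 5. Attainable rates

Theorems 2 and 5 match, and together they give the two criteria of Section 1.

**Theorem 8.** *Let $S=[0,1]$, let $\lambda$ be Lebesgue measure, and let $u_n>0$ be nondecreasing. The following are equivalent.*

(a) $\sum_n\log n/(n\,u_n^2)<\infty$.

(b) *For some exchangeable $X$ with $\mu\ll\lambda$ a.s., both $\rho_n$ and $\rho_n^*$ are $O(u_n/n)$.*

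(c) *For some exchangeable $X$ with $P(\mu\perp\lambda)<1$, one has $\rho_n\wedge\rho_n^*=O(u_n/n)$.*

*Proof.* Grouping the terms with $2^k\le n<2^{k+1}$ shows that (a) holds if and only if the sequence $(u_{2^k})$ is admissible. In that case, Theorem 2 with $r_k=u_{2^k}$ gives (b), because $r_{k_n}\le u_n$. Clearly (b) implies (c). Under (c), Theorem 5 at $n=2^k$ provides an admissible $r$ with $r_k=O(u_{2^k})$. Hence $(u_{2^k})$ is admissible. □

Since $r_k/k\to\infty$ for admissible $r$, Theorem 5 also shows that
$$\frac n{\log n}\,(\rho_n\wedge\rho_n^*)\longrightarrow\infty$$
for every prior on Lebesgue densities. The last result determines how much of the interval must be removed before the rate of [3] becomes possible.

**Theorem 9.** *Let $S$ and $\lambda$ be defined by $(L_k)$ as in Section 2. The following are equivalent.*

(a) $\sum_{k\ge1}(L_k^2/k)^{1/3}<\infty$.

(b) *For some exchangeable $X$ with $\mu\ll\lambda$ a.s., both $\rho_n$ and $\rho_n^*$ are of exact order $1/n$.*

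(c) *For some exchangeable $S$-valued $X$ with $P(\mu\perp\lambda)<1$, one has $\liminf_nn(\rho_n\wedge\rho_n^*)<\infty$.*

*Proof.* Assume (a). Then $L_k\to0$, and $r_k=(k+1)^{2/3}L_k^{-1/3}$ is admissible. By concavity, $L_k^{-1/3}(L_k-L_{k+1})\le\frac32(L_k^{2/3}-L_{k+1}^{2/3})$. Summation by parts gives
$$n\,\varepsilon_n(r)\le\sum_{k\ge0}(L_k-L_{k+1})\,r_k\le\frac32\sum_{k\ge0}L_k^{2/3}\big((k+1)^{2/3}-k^{2/3}\big)<\infty.$$
So (b) follows from Theorem 2 and (6). Clearly (b) implies (c).

Assume (c) and take $r$ from Theorem 5. By monotone convergence, $\tau<\infty$ Lebesgue-a.e. and $\int_0^1r_{\tau(x)}\,dx<\infty$. Put $q_i=|\{2^i\le\tau<2^{i+1}\}|$, so that $\sum_iq_i\,r_{2^i}<\infty$. By Hölder's inequality and (1),
$$\sum_i(2^iq_i)^{2/3}\le\Big(\sum_iq_i\,r_{2^i}\Big)^{2/3}\Big(\sum_i4^i/r_{2^i}^2\Big)^{1/3}<\infty.$$
Since $L_{2^i}=\sum_{j\ge i}q_j$,
$$\sum_{k\ge1}(L_k^2/k)^{1/3}\le\sum_i(2^iL_{2^i})^{2/3}\le\sum_i\sum_{j\ge i}2^{2(i-j)/3}(2^jq_j)^{2/3}<\infty.$$
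This is (a). □

**Example 10.** For the middle-thirds Cantor set, $L_k=(2/3)^k$. Thus the rate $1/n$ is compatible with a nonatomic $\mu$. Next, suppose $L_k$ is of order $k^{-1}(\log k)^{-\kappa}$. For every $\kappa$, the set $S$ has Lebesgue measure zero and Hausdorff dimension one. Yet a prior with $\mu\ll\lambda$ a.s. and rate $1/n$ exists if and only if $\kappa>3/2$.
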